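# Fronthaul–Delay Tradeoff of Zero Forcing in Weakly Coupled Planar Cloud Radio Access Networks: The Critical Path-Loss Exponent Is Four

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zero-forcing (ZF) joint detection in a cloud radio access network (C-RAN) makes each uplink flow depend on every fronthaul link of its cluster. Wang, Lau and Peng obtain a delay-aware fronthaul allocation by perturbing the network without cross links. We determine, up to constant factors, what any allocation policy can achieve in their model on a planar wrap-around lattice. We assume i.i.d. Rayleigh fading, fixed SNR, cross gains of order $\delta d^{-\alpha}$ at distance $d$, and Poisson arrivals of $\rho$ fixed-size packets per user and slot. As in their model, idle users keep transmitting and are nulled. Let $\delta$ and $\rho$ be below constants, and let the allowed average delay $D$ be above a constant. For $2<\alpha<4$ and clusters of $K_c$ cells, the minimum fronthaul per delivered bit is

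$$\Theta\Big(1+\delta\min\big\{(\rho D)^{-(2-\alpha/2)},\ K_c^{2-\alpha/2}/\ln D\big\}\Big).$$

We also find its order at $\alpha=4$, which is polylogarithmic, and show that it is bounded for $\alpha>4$. The lower bound holds even for noncausal policies, and a closed-form stationary policy attains it. Consequently, when holding cost and fronthaul price are in a fixed ratio and $\delta>0$ is fixed, the optimal cost stays within a constant factor of the decoupled cost, uniformly in cluster size and load, if and only if $\alpha>4$.

**Index Terms**—cloud radio access networks, fronthaul allocation, average delay, zero forcing, lower bounds, path loss

## I. Introduction

A C-RAN moves signal detection from the cell sites to a central baseband unit (BBU). Each radio unit (RU) quantizes what it receives from the user equipments (UEs) and forwards the result over a fronthaul link. Joint detection can then remove inter-cell interference, but decoding one UE consumes fronthaul in many cells.

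Most analyses of this cost assume that every UE always has data. In [3], quantization levels are optimized under a sum fronthaul constraint, and in [4], capacity regions are approximated. Large networks are studied through channel sparsification in [5], distance-based sharing of channel state information (CSI) in [6], and scaling exponents in [7]. Closest to our work, Wang, Lau and Peng [1] consider bursty traffic under ZF detection. They expand the priority function of the resulting Markov decision process around a decoupled base system, in powers of the cross gain $\delta$. In [2], this approach is extended to power control. Both expansions fix the number of cells and the load. The classical resource–delay bounds [8], [9] also fix them, and describe how the cost approaches its infinite-delay limit. We know of no earlier bound on the optimal cost in the model of [1] that is tight uniformly in network size and load.

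In this paper, we ask how much a better priority function, or any other policy, can achieve in that model. The following informal calculation explains why the answer depends on the geometry. Suppose UE $k$ alone is served, at a low rate, with ZF coefficients $S_{kl}$. A link of small capacity $C_l$ contributes noise proportional to $|S_{kl}|^2/C_l$, so the cheapest allocation costs about $(\sum_l|S_{kl}|)^2$ per bit. This is a sum of amplitudes, which decay as $d^{-\alpha/2}$. In the plane, powers are summable for $\alpha>2$, but amplitudes only for $\alpha>4$. Delay reduces the cost because UEs that are backlogged together share the distant links.

Two difficulties stand between this calculation and a theorem.

- **Difficulty due to Opportunistic Control:** A policy may wait for rare channel states, serve accidental groups of UEs together, and give them unequal rates. A lower bound must cover all these choices at once.
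- **Difficulty due to the Channel Inverse:** Under Rayleigh fading, a large network contains deep fades in every slot, and the ZF coefficients are heavy-tailed. A power series in $\delta$ does not control them uniformly in the network size.

For the first, we prove a weighted, local estimate in the spirit of Kashin's theorem on random subspaces [10]. Its proof uses random rounding, an idea going back to Maurey and applied to random matrices in [11]. We combine it with a union bound over trees, in the style of greedy lattice animals [12]. For the second, we adapt the fractional moment method of Aizenman and Molchanov [13]. The resulting lower and upper bounds match up to constant factors for every $\alpha>2$, provided that $\delta$, $\rho$ and $1/D$ are below constants.

Section II describes the model, and Section III states the tradeoff. Section IV develops the lower bound. Section V gives the matching policy and the consequence for the decoupled approximation. Section VI concludes, and the proofs are in the appendices.

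## II. System Model

This section specializes the model of [1] to a planar network and adds a cluster size as a parameter. Information is measured in nats. The slot duration and the thermal noise power are one.

### A. Network Topology

The $K=n^2$ cells are indexed by the torus $\Lambda=(\mathbb Z/n\mathbb Z)^2$, where $n\ge2$ is a power of two. Let $d_{kl}$ be the maximum-norm distance on $\Lambda$. Each cell contains one UE and one RU, both with a single antenna.

### B. Access and Fronthaul Links

The RUs receive $\mathbf y=\mathbf H\mathbf x+\mathbf z$, where $\mathbf x\sim\mathcal{CN}(0,P\mathbf I)$ and $\mathbf z\sim\mathcal{CN}(0,\mathbf I)$. Column $k$ of $\mathbf H$ is denoted by $\mathbf h_k$.

**Assumption 1 (Fading and Path Loss).** The coefficients $H_{lk}(t)\sim\mathcal{CN}(0,L_{lk})$ are independent over $l$, $k$ and the slot $t$. For some $\alpha>2$ and $c_0,\delta\in(0,1]$,

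$$L_{kk}=1,\qquad c_0\delta d_{kl}^{-\alpha}\le L_{lk}\le\delta d_{kl}^{-\alpha}\quad(l\ne k).$$

The factor $c_0$ accommodates Euclidean distances on square and hexagonal lattices. The *base system* is the case $\delta=0$.

Given capacity $C_l\ge0$, RU $l$ delivers $\hat y_l$, which is $y_l$ plus independent Gaussian noise of variance

$$N_l=\frac{Y_l}{e^{C_l}-1},\qquad Y_l=1+P\sum_j|H_{lj}|^2 .$$

### C. Joint Detection

Fix an integer $0\le r_c\le n/2$. The cluster of UE $k$ is $\Gamma_k=\{l:d_{kl}\le r_c\}$, and $K_c=|\Gamma_k|$.

**Assumption 2 (ZF Detection).** The combiner $\mathbf s_k=(S_{kl})_l$ is row $k$ of the inverse of the principal submatrix of $\mathbf H$ on $\Gamma_k$, padded with zeros. The rate of UE $k$ is

$$R_k=\ln\Bigg(1+\frac{P}{\sum_{l:S_{kl}\neq0}|S_{kl}|^2(1+N_l)+P\sum_{j\notin\Gamma_k}|\mathbf s_k^T\mathbf h_j|^2}\Bigg).\tag{1}$$

The receiver of [1] is the case $K_c=K$. The case $K_c=1$ is single-cell detection.

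### D. Queue Dynamics

**Assumption 3 (Packet Arrivals).** At the end of slot $t$, UE $k$ receives $A_k(t)$ packets of fixed size $b$. The $A_k(t)$ are i.i.d. Poisson with mean $\rho>0$ and are independent of the channels.

The arrival rate is $\lambda=\rho b$. The queues start empty and satisfy

$$Q_k(t+1)=\big(Q_k(t)-R_k(t)\big)^++bA_k(t).$$

Throughout, a *constant* depends only on $(\alpha,c_0,P,b)$. We write $X\lesssim Y$ if $X$ is at most a constant times $Y$, and $X\asymp Y$ if also $Y\lesssim X$.

## III. The Fronthaul–Delay Tradeoff

### A. Problem Formulation

A *policy* chooses $\mathbf C(t)$. It may be randomized and may know all past and future channels and arrivals. It is *stationary* if $\mathbf C(t)$ is a fixed function of $(\mathbf H(t),\mathbf Q(t))$. Its average delay and its fronthaul per unit of data are

$$\overline D=\limsup_{T\to\infty}\frac{\sum_{t<T}\sum_k\mathbb E[Q_k(t)]}{TK\lambda},\qquad \overline F=\limsup_{T\to\infty}\frac{\sum_{t<T}\sum_l\mathbb E[C_l(t)]}{TK\lambda}.$$

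**Problem 1 (Tradeoff and Weighted Cost).** Determine

$$F(D)=\inf\{\overline F:\overline D\le D\}\qquad\text{and}\qquad\theta^*(\delta)=\inf\,(\overline D+\overline F).$$

The second objective is that of [1] with weights $\beta_k=\lambda\gamma$ and $\gamma_k=\gamma$, divided by $K\lambda\gamma$. Holding one nat for one slot then costs as much as one nat of fronthaul. Any other fixed ratio changes $\theta^*$ by a bounded factor.

### B. Main Result

Let $\sigma=2-\alpha/2$ and $m=\max\{1,1/(\rho D)\}$. Roughly, $m$ is the number of cells per waiting packet. Define

$$\Psi(x)=\begin{cases}x^\sigma,&2<\alpha<4,\\ \ln^2(ex),&\alpha=4,\\ 1,&\alpha>4,\end{cases}\qquad
\Xi=\begin{cases}\min\Big\{m^\sigma,\ \dfrac{K_c^\sigma}{\ln D}\Big\},&2<\alpha<4,\\[2mm] \min\Big\{\ln m+\dfrac{\ln^2m}{\ln D},\ \dfrac{\ln^2K_c}{\ln D}\Big\},&\alpha=4,\\[2mm] 0,&\alpha>4.\end{cases}$$

**Theorem 1 (Fronthaul–Delay Law).** Under Assumptions 1–3, there are constants $\delta_0>0$ and $D_0$ such that, for all $n$, $r_c$, $\delta\le\delta_0$, $\rho\le1/D_0$ and $D\ge D_0$,

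$$F(D)\asymp1+\delta\,\Xi .$$

The upper bound is attained by a stationary policy.

*Proof:* This follows from Theorems 2 and 3 below. See Appendix H.

**Remark 1 (Two Uses of Delay).** For $\alpha<4$, the term $K_c^\sigma/\ln D$ comes from waiting for a strong home channel. The term $m^\sigma$ comes from serving packets slowly, so that they overlap in time and share links. The two compete, because a high channel threshold thins out the UEs served together. The better of the two is order-optimal. At $\alpha=4$, an intermediate threshold produces the additional term $\ln m$.

## IV. Lower Bound for All Policies

In this section, we prove the lower bound for a larger class of schemes, in which neither Gaussian quantization nor linear detection is required.

### A. Nulling Schemes

**Definition 1 (Nulling Scheme).** In each slot, a *nulling scheme* chooses random maps $y_l\mapsto\hat y_l$, applied independently at the RUs, and numbers $C_l,R_k\ge0$. The choice may depend on everything a policy may know. For the given $\mathbf H$ and maps, it must satisfy:

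- (a) $I(y_l;\hat y_l\mid\mathbf x=\mathbf x_0)\le C_l$ for all $l$ and all $\mathbf x_0\in\mathbb C^K$.
- (b) For all $k$ and all $\Pi>0$, $R_k\le I(x_k;\hat{\mathbf y})$ when the inputs are independent circular Gaussians, of power $\Pi$ in $\Gamma_k\setminus\{k\}$ and power $P$ elsewhere.
- (c) $\sum_kR_k\le\sum_lC_l$.

Condition (a) charges an RU only for describing its own thermal noise. Condition (b) is a form of near–far resistance [14] within the cluster.

Every policy of Section III is a nulling scheme. Condition (a) holds because $\ln(1+1/N_l)\le\ln(1+Y_l/N_l)=C_l$. Condition (b) holds because $I(x_k;\mathbf s_k^T\hat{\mathbf y})$ equals (1) for every $\Pi$. For (c), take $\Pi=P$ and use

$$\sum_kI(x_k;\hat{\mathbf y})\le I(\mathbf x;\hat{\mathbf y})\le I(\mathbf y;\hat{\mathbf y})\le\sum_lC_l .$$

The conditions also hold under Wyner–Ziv coding of the same quantizers [3], where $C_l=I(y_l;\hat y_l\mid\hat y_1,\dots,\hat y_{l-1})$.

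**Lemma 1 (Test Vector Bound).** If $\mathbf h_k-\boldsymbol\zeta$ lies in the span of $\{\mathbf h_j:j\in\Gamma_k\setminus\{k\}\}$, then every nulling scheme has $R_k\le P\sum_l|\zeta_l|^2C_l$.

*Proof:* See Appendix A.

### B. Cost of Nulling at One Scale

In Lemmas 2–4, let $2<\alpha\le4$ and put $\alpha'=(\alpha+2)/2\in(2,\alpha)$. For a UE $k$ and an integer $1\le\ell\le n/8$, define

$$B=\{l:d_{kl}\le\ell\},\qquad J=\{j:\ell<d_{kj}\le2\ell\},$$

$$\Omega_l=\sum_{j\in J}L_{lj},\qquad\chi_l=(1+d_{kl}/\ell)^{(\alpha-\alpha')/2}.$$

**Lemma 2 (Spreading of Nulling Vectors).** There is an event $\mathcal E_{k,\ell}$, determined by $(\mathbf h_j)_{j\in J}$ and of probability at least $1-2e^{-\ell^2}$, on which every $\mathbf v\in\mathbb C^K$ with $\mathbf v^T\mathbf h_j=0$ for all $j\in J$ satisfies

$$\sqrt\delta\,\ell^{2-\alpha/2}\,\|\mathbf v_B\|_2\lesssim\sum_l\chi_l\sqrt{\Omega_l}\,|v_l|.$$

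*Proof:* See Appendix B.

For each power of two $r\le n$, partition $\Lambda$ into aligned *dyadic squares* of side $r$. For $r\ge64$, let $\mathcal L(r)=\{r/8\}$ if $\alpha<4$. If $\alpha=4$, let $\mathcal L(r)$ be the set of powers of two in $[\sqrt r,r/8]$. A square $U$ of side $r$ is *good* if $\mathcal E_{k,\ell}$ holds for all $k\in U$ and $\ell\in\mathcal L(r)$, and *bad* otherwise.

A square is bad with probability at most $2r^2e^{-r^2/64}$ if $\alpha<4$, and at most $2r^2(\log_2r)e^{-r}$ if $\alpha=4$. Hence there is a constant power of two $r_*\ge256$ such that

$$\Pr[U\text{ is bad}]\le e^{-r/2-\Psi(r^2)}\qquad(r\ge r_*).\tag{2}$$

We measure the channel quality of UE $k$ by $g_k=\max_l|H_{lk}|^2(1+d_{kl})^{\alpha'}$.

**Lemma 3 (Rates in a Good Square).** Let $U$ be a good square of side $r\ge r_*$, with $r^2\le K_c$. Let $d(l,U)$ be the distance from $l$ to $U$. Every nulling scheme satisfies

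$$\max_{k\in U}\frac{R_k}{g_k}\lesssim\frac1{\delta\Psi(r^2)}\sum_l\Big(1+\frac{d(l,U)}r\Big)^{-\alpha'}C_l .$$

*Proof:* See Appendix C.

### C. Limit on Sharing among Flows

Let $D\ge3$ and $\Delta=\lceil4D\rceil$. A UE is *recent* at slot $t$ if it had an arrival in one of the slots $t-\Delta,\dots,t-1$.

**Lemma 4 (Sparsity of Recent UEs).** Let $r_*\le r_0\le r_1\le n$ be powers of two with $r_0^2\rho D\le1$ and $\ln D\le\Psi(r_1^2)$. Call a dyadic square $U_0$ of side $r_1$ *regular* at a slot if it is good and, for all nonnegative vectors $(a_k)$,

$$\sum_{k\in U_0\text{ recent}}g_ka_k\le c_*\Bigg(\sum_{\substack{U\subseteq U_0\text{ good}\\ \operatorname{side}(U)\ge r_0}}\max_{k\in U}a_k+\ln D\,\max_{k\in U_0}a_k\Bigg).\tag{3}$$

For a suitable constant $c_*$, each $U_0$ is regular at each slot with probability at least $1-1/(4\Delta)$. This remains true conditionally on the arrival process of any one UE.

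*Proof:* See Appendix D.

Because (3) holds for all vectors simultaneously, it applies to $a_k=R_k/g_k$, however the rates were chosen.

**Theorem 2 (Lower Bound).** Let Assumptions 1 and 3 hold, with any $\alpha>2$, $\delta\in(0,1]$ and $\rho>0$, and let $D\ge3$. Every nulling scheme with $\overline D\le D$ has $\overline F\gtrsim1+\delta\,\Xi$.

*Proof:* See Appendix E.

## V. Order-Optimal Fronthaul Allocation

We now bound the ZF coefficients uniformly in the cluster size and use the bound to construct a policy.

### A. Decay of the ZF Coefficients

Put $\mathbf v_k=\mathbf s_k/S_{kk}$. Let $w_{kl}=|v_{kl}|\sqrt{Y_l}$ for $l\ne k$, and $w_{kk}=0$. Fix a constant $p$ with $\max\{1/2,2/\alpha\}<p<1$.

**Lemma 5 (Fractional Moments).** The vector $\mathbf v_k$, the numbers $w_{kl}$, and $\xi_k=1/S_{kk}-H_{kk}$ are functions of the entries of $\mathbf H$ other than $H_{kk}$. There is a constant $\delta_0\in(0,1]$ such that, for $\delta\le\delta_0$ and $l\ne k$,

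$$\mathbb E|v_{kl}|^{2p}\le\mathbb E\,w_{kl}^{2p}\lesssim(\delta d_{kl}^{-\alpha})^p .$$

*Proof:* See Appendix F.

### B. Allocation Algorithm

Let $\nu\ge1$ be the integer constant fixed in Appendix G, and put $D_0=(12\nu)^2$.

> **Algorithm 1 (Stretched Threshold Allocation).** Given a threshold $u\in[1,\tfrac12\ln D]$, set
>
> $$r=\sqrt{e^um},\qquad\Psi_*=\Psi(\min\{K_c,r^2\}),\qquad\mu=\frac{\sqrt{\delta\Psi_*}}u,\qquad M=\Big\lfloor\frac{De^{-u}}{12\nu}\Big\rfloor .$$
>
> Set $\varepsilon=\sqrt\delta\,r^{-\alpha/2}$ if $r^2<K_c$, and $\varepsilon=0$ otherwise. In each slot:
>
> 1. Select $\mathcal A=\{k:Q_k>0,\ |H_{kk}|^2\ge u\}$.
> 2. Allocate $C_l=\dfrac1M\Big(\mathbf 1\{l\in\mathcal A\}+\mu\max\big\{\varepsilon,\max_{k\in\mathcal A}w_{kl}\big\}\Big)$, where an empty maximum is zero.

The factor $1/M$ stretches the service of a packet over many slots. The floor $\varepsilon$ gives every link a small capacity that all distant UEs share. The only queue information needed is which queues are empty.

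**Theorem 3 (Achievability).** Let Assumptions 1–3 hold with $\delta\le\delta_0$, or consider the base system. If $D_0\le D\le1/\rho$, then Algorithm 1 has

$$\overline D\le D,\qquad\overline F\lesssim1+\frac\delta u\,\Psi\big(\min\{K_c,e^um\}\big).$$

The policy is unichain and its queues have bounded second moments.

*Proof:* See Appendix G.

### C. Range of the Decoupled Approximation

**Corollary 1 (Effective Coupling).** Under Assumptions 1–3, let $\delta\le\delta_0$, $\rho\le1/D_0$ and $G=\delta\,\Psi(\min\{K_c,1/\rho\})$.

1. Over any family of systems with common $(\alpha,c_0,P,b)$, the ratio $\theta^*(\delta)/\theta^*(0)$ is bounded if and only if $G$ is bounded. For fixed $\delta>0$, it is therefore bounded uniformly in $K_c$ and $\rho$ if and only if $\alpha>4$.
2. If $2<\alpha<4$ and $K_c\ge1/\rho$, then
$$\frac{\theta^*(\delta)}{\theta^*(0)}\asymp1+\delta^{\frac2{6-\alpha}}\rho^{-\frac{4-\alpha}{6-\alpha}}.$$
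Every policy with cost at most $2\theta^*(\delta)$ has average delay of this same order.

*Proof:* See Appendix H.

Thus the relative accuracy of the base system is governed by $G$ rather than by $\delta$ alone. In the setting of part 2, the optimal delay grows without bound as the load decreases, whereas in the base system it stays bounded.

**Remark 2 (Scope).** These results do not conflict with letting $\delta\to0$ at fixed $K$, as is done in [1]. The simulations there use $\alpha=3.76$, which is below the threshold, but only seven cells. Our constants are not optimized and give no numerical prediction at that size. The loss comes from nulling every UE of a large cluster, including idle ones: for $K_c=1$, Theorem 1 gives $F(D)\asymp1$ for all $\alpha>2$. We claim no lower bound for schemes that violate Definition 1(b), such as quantization-aware MMSE detection or schemes that silence idle UEs and stop nulling them.

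## VI. Conclusions

We have determined the order of the optimal fronthaul–delay tradeoff for ZF detection on a planar lattice with Rayleigh fading, when the cross gain and the load are below constants and the delay is above a constant. For $\alpha>4$, a bounded amount of fronthaul per bit suffices at bounded delay, for every cluster size. For $2<\alpha\le4$, this fails for every fixed $\delta>0$, even if the future is known. In this regime, no priority function can improve on Algorithm 1, with its best threshold, by more than a constant factor in fronthaul. A larger saving requires a smaller cluster or a weaker form of interference suppression. The sharp constants, and achievability for strong cross links, remain open.

## Appendix A: Proof of Lemma 1

We use the Gaussian strong data processing inequality (cf. [15]). Let $X,Y$ be jointly circular Gaussian with squared correlation coefficient $\varrho$, and let $X-Y-Z$ be a Markov chain. Then

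$$I(X;Z)\le\varrho\,I(Y;Z).\tag{4}$$

To see this, normalize to unit variances and write $X=\sqrt\varrho\,Y+W$, with $W$ independent of $(Y,Z)$. The conditional entropy power inequality [16] states that $e^{h(X|Z)}\ge\varrho\,e^{h(Y|Z)}+e^{h(W)}$. Hence $e^{-I(X;Z)}\ge\varrho e^{-I(Y;Z)}+1-\varrho\ge e^{-\varrho I(Y;Z)}$.

Write $\mathbf h_k=\boldsymbol\zeta+\sum_{j\ne k}a_j\mathbf h_j$, with $a_j=0$ outside $\Gamma_k$. Take the inputs of Definition 1(b), and put $T_j=x_j+a_jx_k$ for $j\ne k$. Then

$$\mathbf y=\boldsymbol\zeta x_k+\sum_{j\ne k}T_j\mathbf h_j+\mathbf z .$$

The pair $(x_k,\mathbf T)$ is equivalent to $\mathbf x$, and the $\hat y_l$ are independent given $\mathbf x$. Therefore

$$R_k\le I(x_k;\mathbf T)+I(x_k;\hat{\mathbf y}\mid\mathbf T)\le\ln\Big(1+\frac{P\|\mathbf a\|_2^2}\Pi\Big)+\sum_lI(x_k;\hat y_l\mid\mathbf T).$$

Given $\mathbf T$, the input $x_k$ is Gaussian with variance at most $P$, and $y_l$ observes it at an SNR $s\le P|\zeta_l|^2$. Apply (4) with $\varrho=s/(1+s)$, together with

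$$I(y_l;\hat y_l\mid\mathbf T)=I(x_k;\hat y_l\mid\mathbf T)+I(y_l;\hat y_l\mid\mathbf x).$$

This gives $I(x_k;\hat y_l\mid\mathbf T)\le s\,I(y_l;\hat y_l\mid\mathbf x)\le P|\zeta_l|^2C_l$. Let $\Pi\to\infty$. ∎

## Appendix B: Proof of Lemma 2

We have $|B|\le9\ell^2$, $12\ell^2\le|J|\le16\ell^2$, and $\sum_le^{-\chi_l/2}\lesssim\ell^2$. Put $\eta=c_0\delta(3\ell)^{-\alpha}$. For $l\in B$ and $j\in J$ we have $L_{lj}\ge\eta$, so $\Omega_l\ge12\eta\ell^2$ on $B$. Let $\kappa=\epsilon_0\sqrt\eta$, where the constant $\epsilon_0\le1/3$ is chosen in Step 2.

*1. Row energies.* Put $X_l=\Omega_l^{-1}\sum_{j\in J}|H_{lj}|^2$. These variables are independent. Each is a convex combination of unit exponentials, so $\mathbb Ee^{X_l/2}\le2$. Thus

$$\mathbb E\exp\Big(\tfrac12\sum_l(X_l-\chi_l)^+\Big)\le\prod_l\big(1+2e^{-\chi_l/2}\big)\le e^{O(\ell^2)}.$$

For a constant $c_1$, with probability at least $1-e^{-\ell^2}$,

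$$\sum_l(X_l-\chi_l)^+\le c_1\ell^2.\tag{5}$$

*2. A finite set of vectors.* For $\phi\in\mathbb C$, write $|\phi|_1=|\operatorname{Re}\phi|+|\operatorname{Im}\phi|$. Let $\mathcal N$ consist of the vectors $\hat{\mathbf v}$ with $\hat v_l=\kappa\hat\phi_l/\sqrt{\Omega_l}$, where the $\hat\phi_l$ are Gaussian integers and

$$\sum_l\chi_l|\hat\phi_l|_1\le6\ell^2,\qquad\|\hat{\mathbf v}_B\|_2\ge\tfrac12 .$$

Since $\chi_l\ge1$,

$$|\mathcal N|\le e^{6\ell^2}\prod_l\Big(\sum_{i\in\mathbb Z}e^{-\chi_l|i|}\Big)^2\le e^{6\ell^2}\prod_l(1+4e^{-\chi_l})^2\le e^{c_2\ell^2},$$

where the constant $c_2$ does not depend on $\epsilon_0$.

For fixed $\hat{\mathbf v}\in\mathcal N$, the variables $\hat{\mathbf v}^T\mathbf h_j$, $j\in J$, are independent circular Gaussians of variance at least $\eta/4$. Put $c_3=3(2+c_1)$. Markov's inequality applied to $\exp(-\kappa^{-2}\sum_j|\hat{\mathbf v}^T\mathbf h_j|^2)$ gives

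$$\Pr\Big[\sum_{j\in J}|\hat{\mathbf v}^T\mathbf h_j|^2\le c_3\kappa^2\ell^2\Big]\le e^{c_3\ell^2}\Big(1+\frac1{4\epsilon_0^2}\Big)^{-12\ell^2}.$$

Choose $\epsilon_0$ so that this is at most $e^{-(c_2+1)\ell^2}$. Then, with probability at least $1-e^{-\ell^2}$,

$$\sum_{j\in J}|\hat{\mathbf v}^T\mathbf h_j|^2>c_3\kappa^2\ell^2\qquad\text{for all }\hat{\mathbf v}\in\mathcal N.\tag{6}$$

Let $\mathcal E_{k,\ell}$ be the event that (5) and (6) hold.

*3. Rounding.* Fix $\mathbf H$ in this event. Suppose that $\mathbf v$ nulls all columns in $J$, that $\|\mathbf v_B\|_2=1$, and that $\sum_l\chi_l\sqrt{\Omega_l}|v_l|\le\kappa\ell^2$. Put $\phi_l=\sqrt{\Omega_l}\,v_l/\kappa$, so that $\sum_l\chi_l|\phi_l|_1\le2\ell^2$.

Round the real and imaginary parts of the $\phi_l$ to adjacent integers, independently and without bias. Call the results $\hat\phi_l$, and let $\hat{\mathbf v}$ be the corresponding vector. With expectation over the rounding only,

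$$\mathbb E|\hat\phi_l|_1=|\phi_l|_1,\qquad\mathbb E|\hat\phi_l-\phi_l|^2\le\min\{1,|\phi_l|_1\}.$$

The errors are independent with mean zero, and $\mathbf v^T\mathbf h_j=0$. Using (5),

$$\mathbb E\sum_{j\in J}|\hat{\mathbf v}^T\mathbf h_j|^2=\kappa^2\sum_lX_l\,\mathbb E|\hat\phi_l-\phi_l|^2\le\kappa^2\sum_l\big(\chi_l|\phi_l|_1+(X_l-\chi_l)^+\big)\le(2+c_1)\kappa^2\ell^2 .$$

By Markov's inequality, some outcome has both $\sum_l\chi_l|\hat\phi_l|_1\le6\ell^2$ and $\sum_j|\hat{\mathbf v}^T\mathbf h_j|^2\le c_3\kappa^2\ell^2$. Every outcome has

$$\|\hat{\mathbf v}_B-\mathbf v_B\|_2^2\le\sum_{l\in B}\frac{2\kappa^2}{\Omega_l}\le\frac32\epsilon_0^2<\frac14 .$$

That outcome therefore belongs to $\mathcal N$ and contradicts (6). The lemma follows by homogeneity, since $\kappa\ell^2\asymp\sqrt\delta\,\ell^{2-\alpha/2}$. ∎

## Appendix C: Proof of Lemma 3

Fix $k\in U$ and write $d=d_{kl}$. Let $\mathcal V$ be the space of vectors $\mathbf v$ with $\mathbf v^T\mathbf h_j=0$ for all $j\in\Gamma_k\setminus\{k\}$. Since $r^2\le K_c\le(2r_c+1)^2$, each $\ell\in\mathcal L(r)$ has $2\ell\le r/4\le r_c$. Lemma 2 thus applies to every $\mathbf v\in\mathcal V$ at each such $\ell$.

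We first bound the weights in Lemma 2. If $\ell/2\le d\le4\ell$, then $\chi_l\sqrt{\Omega_l}\lesssim1$, because the row sums of $(L_{lj})$ are bounded. Otherwise $d_{lj}\ge(\ell+d)/3$ for all $j\in J$, so $\Omega_l\lesssim\ell^{2-\alpha}(1+d/\ell)^{-\alpha}$. In both cases,

$$\chi_l\sqrt{\Omega_l}\lesssim f_\ell(d):=\mathbf 1\{\ell/2\le d\le4\ell\}+\ell^{1-\alpha/2}(1+d/\ell)^{-\alpha'/2}.$$

Since $\alpha'>2$, we have $\|\mathbf h_k\|_2^2\lesssim g_k$. Hence

$$|\mathbf v^T\mathbf h_k|\lesssim\sqrt{g_k}\Big(\|\mathbf v_B\|_2+\sum_{l\notin B}d^{-\alpha'/2}|v_l|\Big).$$

For $d>\ell$, the inequality $\alpha'>2$ also gives $\ell^{2-\alpha/2}d^{-\alpha'/2}\lesssim f_\ell(d)$. Multiplying by $\sqrt\delta\,\ell^{2-\alpha/2}$ and applying Lemma 2, we obtain

$$\sqrt\delta\,\ell^{2-\alpha/2}|\mathbf v^T\mathbf h_k|\lesssim\sqrt{g_k}\sum_lf_\ell(d)|v_l|\qquad(\mathbf v\in\mathcal V).$$

Sum this over $\ell\in\mathcal L(r)$. On the left, $\sum_\ell\ell^{2-\alpha/2}\asymp\sqrt{\Psi(r^2)}$. On the right, at most four indicators are nonzero for each $l$, all of them vanish for $d>r/2$, and $\sum_\ell\ell^{1-\alpha/2}\lesssim1$. Thus $\sum_\ell f_\ell(d)\lesssim(1+d/r)^{-\alpha'/2}$, and

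$$|\mathbf v^T\mathbf h_k|\lesssim\sqrt{\frac{g_k}{\delta\Psi(r^2)}}\ \sum_l(1+d/r)^{-\alpha'/2}|v_l|\qquad(\mathbf v\in\mathcal V).$$

By the Hahn–Banach theorem, this functional on $\mathcal V$ extends to a functional $\mathbf v\mapsto\mathbf v^T\boldsymbol\zeta$ on $\mathbb C^K$ with the same bound. Its coefficients satisfy

$$|\zeta_l|^2\lesssim\frac{g_k}{\delta\Psi(r^2)}(1+d/r)^{-\alpha'}.$$

The vector $\mathbf h_k-\boldsymbol\zeta$ is annihilated by $\mathcal V$, so it lies in the span required by Lemma 1. That lemma and $d_{kl}\ge d(l,U)$ complete the proof. ∎

## Appendix D: Proof of Lemma 4

Condition on the arrivals of one UE, and put $x=\ln(16\Delta)$. A *tree* is a family $\mathcal T$ of dyadic subsquares of $U_0$, of side at least $r_0$, that contains $U_0$ and the parent of each of its other members. Listing the children of each member in breadth-first order shows that there are at most $16^N$ trees with $N$ members.

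*1. Mass of a tree.* Since $L_{lk}\le2^\alpha(1+d_{kl})^{-\alpha}$, for $s\ge1$,

$$\Pr[g_k>s]\le\sum_l\exp\big(-2^{-\alpha}s(1+d_{kl})^{\alpha-\alpha'}\big)\lesssim e^{-2^{-\alpha}s}.$$

Hence $\mathbb Ee^{\vartheta g_k}\le2$ for a constant $\vartheta>0$. The $g_k$ are independent of each other and of the arrivals. Apart from the conditioned UE, each UE is recent independently, with probability at most $\rho\Delta\le5\rho D$.

Let $g(\mathcal T)$ be the sum of $g_k$ over the recent UEs that lie in members of $\mathcal T$ of side $r_0$. If $|\mathcal T|=N$, then

$$\mathbb Ee^{\vartheta g(\mathcal T)}\le2(1+5\rho D)^{Nr_0^2}\le2e^{5N}.$$

We have $\sum_{N\ge1}2(16e^{-4})^N<1$. So, outside an event of probability at most $e^{-x}$, every tree satisfies

$$\vartheta g(\mathcal T)\le9|\mathcal T|+x.\tag{7}$$

*2. Bad members of a tree.* Color the squares of side $r$ with four colors, by the parities of their coordinates in the partition. Goodness depends only on the columns within distance $r/4$ of a square, so it is independent across squares of one side and color.

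Fix a tree with $N$ members, and let $Z$ count its bad members of a given side $r$ and color. By (2), $\mathbb Ee^{rZ/2}\le2^N$, so

$$\Pr\big[Z>2(6N+x)/r\big]\le2^Ne^{-6N-x}.$$

At most $4N$ side–color pairs occur in the tree, and $\sum_{N\ge1}4N(32e^{-6})^N<1$. Outside an event of probability at most $e^{-x}$, the number of bad members of every tree is therefore at most

$$\sum_{r\ge r_0}\frac{8(6N+x)}r\le\frac{16(6N+x)}{r_0}\le\frac{N+x}2,$$

where $r$ runs over powers of two. Thus $N\le2N_{\rm good}(\mathcal T)+x$, where $N_{\rm good}$ counts good members. Together with (7),

$$\vartheta g(\mathcal T)\le18N_{\rm good}(\mathcal T)+10x\qquad\text{for every tree}.\tag{8}$$

*3. Level sets.* For $0\le s<\max_{U_0}a_k$, the squares $U\subseteq U_0$ of side at least $r_0$ with $\max_Ua_k>s$ form a tree. Its members of side $r_0$ cover $\{k\in U_0:a_k>s\}$. Integrating (8) over $s$ gives (3), since $x\lesssim\ln D$.

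Finally, by (2) and $\ln D\le\Psi(r_1^2)$, the square $U_0$ is bad with probability at most $e^{-128}/D\le1/(8\Delta)$. The total failure probability is at most $2e^{-x}+1/(8\Delta)=1/(4\Delta)$. ∎

## Appendix E: Proof of Theorem 2

*1. Late data.* Label the data in each queue in first-in first-out order. Fix an integer $\Delta'$, and consider the data arriving in slots $0,\dots,T-\Delta'-1$. Data not served in the $\Delta'$ slots after arrival are counted in the queue at each of these slots. Their expected amount is therefore at most $(D/\Delta'+o(1))TK\lambda$ as $T\to\infty$. Using Definition 1(c) and letting $\Delta'\to\infty$ gives $\overline F\ge1$. This settles $\alpha>4$.

*2. A bound for two scales.* Let $\alpha\le4$. Let $r_*\le r_0\le r_1$ be powers of two with $r_0^2\le m$ and $r_1^2\le K_c$. We claim that

$$\overline F\gtrsim\frac\delta E,\qquad E=\sum_{r_0\le r\le r_1}\frac1{\Psi(r^2)}+\frac{\ln D}{\Psi(r_1^2)},\tag{9}$$

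where $r$ runs over powers of two. If $\ln D>\Psi(r_1^2)$, this follows from $\overline F\ge1$. Otherwise Lemma 4 applies.

In a given slot, use (3) with $a_k=R_k/g_k$ in every regular square of side $r_1$, and bound each maximum by Lemma 3. For each $r$ and $l$, the sum of $(1+d(l,U)/r)^{-\alpha'}$ over all squares $U$ of side $r$ is bounded by a constant, because $\alpha'>2$. Hence

$$\sum_{U_0\text{ regular}}\ \sum_{k\in U_0\text{ recent}}R_k\lesssim\frac E\delta\sum_lC_l.\tag{10}$$

By Step 1 with $\Delta'=\Delta$, a fraction at most $1/4+o(1)$ of the expected data is late. Given the arrivals of a UE, Lemma 4 shows that its square fails to be regular in at least one of the $\Delta$ slots after a given arrival with probability at most $1/4$. All remaining data are served in slots where their UE appears on the left of (10). Their expected amount is at least $(1/2-o(1))TK\lambda$. Summing (10) over $t<T$ and taking expectations proves (9).

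*3. Choice of scales.* If $\min\{m,K_c\}<r_*^2$, then $\Xi\lesssim1$ and Step 1 suffices. Otherwise let $r_0$ and $r_1$ be the largest powers of two with $r_0^2\le\min\{m,K_c\}$ and $r_1^2\le K_c$.

- If $m\ge K_c$, then $r_0=r_1$, and (9) gives $\overline F\gtrsim\delta\Psi(K_c)/\ln D\ge\delta\,\Xi$.
- If $m<K_c$ and $\alpha<4$, then $E\lesssim m^{-\sigma}+K_c^{-\sigma}\ln D\lesssim1/\Xi$.
- If $m<K_c$ and $\alpha=4$, then $E\lesssim1/\ln m+\ln D/\ln^2K_c$, so $\overline F\gtrsim\delta\min\{\ln m,\ln^2K_c/\ln D\}$. Applying (9) again with both scales equal to $r_0$ gives $\overline F\gtrsim\delta\ln^2m/\ln D$. The sum of these two lower bounds is at least $\delta\,\Xi$. ∎

## Appendix F: Proof of Lemma 5

For $\Gamma\subseteq\Lambda$, let $\mathbf S^\Gamma$ be the inverse of the principal submatrix of $\mathbf H$ on $\Gamma$. It exists almost surely. For distinct $k,l\in\Gamma$, block inversion gives

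$$v^\Gamma_{kl}:=\frac{S^\Gamma_{kl}}{S^\Gamma_{kk}}=-\sum_{j\in\Gamma\setminus\{k\}}H_{kj}S^{\Gamma\setminus\{k\}}_{jl},\qquad\frac1{S^\Gamma_{kk}}=H_{kk}+\sum_{j\in\Gamma\setminus\{k\}}v^\Gamma_{kj}H_{jk}.\tag{11}$$

This proves the first assertion, since $Y_l$ does not involve $H_{kk}$ for $l\ne k$.

Let $q=(p+1)/2$ and $f_{kl}=(\delta d_{kl}^{-\alpha})^q$. The variable $H_{kk}$ has a bounded density on $\mathbb C$ and $q<1$, so $c_4=\sup_\xi\mathbb E|H_{kk}+\xi|^{-2q}$ is finite. Integrating first over $H_{kk}$ gives

$$\mathbb E|S^\Gamma_{kk}|^{2q}\le c_4,\qquad\mathbb E|S^\Gamma_{kl}|^{2q}\le c_4\,\mathbb E|v^\Gamma_{kl}|^{2q}.\tag{12}$$

One of $d_{kj},d_{jl}$ is at least $d_{kl}/2$, and $\alpha q>2$. Hence $\sum_{j\ne k,l}f_{kj}f_{jl}\le c_5\delta^qf_{kl}$ for a constant $c_5$. Choose $\delta_0\le1$ with $2c_4c_5\delta_0^q\le1$.

We prove $\mathbb E|v^\Gamma_{kl}|^{2q}\le2c_4f_{kl}$ by induction on $|\Gamma|$, the case $|\Gamma|=1$ being vacuous. Given the submatrix on $\Gamma\setminus\{k\}$, (11) shows that $v^\Gamma_{kl}$ is Gaussian with variance $\sum_jL_{kj}|S^{\Gamma\setminus\{k\}}_{jl}|^2$. Jensen's inequality, subadditivity of $x\mapsto x^q$, (12) and the induction hypothesis give

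$$\mathbb E|v^\Gamma_{kl}|^{2q}\le\sum_{j\in\Gamma\setminus\{k\}}f_{kj}\,\mathbb E\big|S^{\Gamma\setminus\{k\}}_{jl}\big|^{2q}\le c_4f_{kl}+2c_4^2c_5\delta^qf_{kl}\le2c_4f_{kl}.$$

Take $\Gamma=\Gamma_k$. By Minkowski's inequality, each fixed moment of $Y_l$ is bounded by a constant. Hölder's inequality then gives $\mathbb E[|v_{kl}|^{2p}Y_l^p]\lesssim(\delta d_{kl}^{-\alpha})^p$. Finally, $Y_l\ge1$. ∎

## Appendix G: Proof of Theorem 3

*1. Quantization noise from other cells.* Put

$$W_k=\sum_{l:w_{kl}>0}\frac{w_{kl}^2}{\max\{\varepsilon,w_{kl}\}}.$$

Each term is at most $w_{kl}$. If $\varepsilon>0$, it is also at most $\varepsilon^{1-2p}w_{kl}^{2p}$. Lemma 5 and $2p>1$ give $\mathbb Ew_{kl}\lesssim\sqrt\delta\,d_{kl}^{-\alpha/2}$. For $s\ge1$ we have $\sum_{l:0<d_{kl}\le s}d_{kl}^{-\alpha/2}\lesssim\sqrt{\Psi(s^2)}$ and $s^{2-\alpha/2}\le\sqrt{\Psi(s^2)}$.

If $r^2<K_c$, splitting the sum at distance $r$ and using $\alpha p>2$ yields

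$$\mathbb EW_k\lesssim\sqrt{\delta\Psi(r^2)}+\varepsilon^{1-2p}\delta^pr^{2-\alpha p}=\sqrt{\delta\Psi(r^2)}+\sqrt\delta\,r^{2-\alpha/2}.$$

If $r^2\ge K_c$, we sum the first bound over the cluster. In both cases,

$$\mathbb EW_k\lesssim\sqrt{\delta\Psi_*}=\mu u.\tag{13}$$

*2. Service guarantee.* Define

$$V_k=1+P\sum_{j\ne k}|H_{kj}|^2+\|\mathbf v_k\|_2^2+P\sum_{j\notin\Gamma_k}|\mathbf v_k^T\mathbf h_j|^2+\frac{W_k}\mu ,$$

omitting the last term in the base system. This variable does not involve $H_{kk}$. Lemma 5 gives $\mathbb E\|\mathbf v_k\|_2^{2p}\lesssim1$. The columns outside $\Gamma_k$ are independent of $\mathbf v_k$, so the fourth term has conditional mean $\lesssim\|\mathbf v_k\|_2^2$. Together with (13), this yields $\mathbb EV_k^p\lesssim u^p$. Hence $\Pr[V_k\le c_6u]\ge1/2$ for a constant $c_6$ that does not depend on $\nu$ or $M$.

Call a slot *favorable* for UE $k$ if

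$$|H_{kk}|^2\ge u,\qquad\operatorname{Re}(H_{kk}\overline{\xi_k})\ge0,\qquad V_k\le c_6u .$$

This event depends only on $\mathbf H$. Since $H_{kk}$ is independent of $(\xi_k,V_k)$ and has uniform phase, its probability is $q_k\ge e^{-u}/4$.

If $Q_k>0$ in a favorable slot, then $k\in\mathcal A$ and $|S_{kk}|\le1/|H_{kk}|$. Using $N_l\le Y_l/C_l$, the denominator in (1) is at most

$$M|S_{kk}|^2\big(P|H_{kk}|^2+V_k\big)\le M(P+c_6).$$

Fix $\nu=\big\lceil b/\ln\big(1+P/(P+c_6)\big)\big\rceil$. Because $De^{-u}\ge\sqrt D\ge12\nu$, we have $M\ge1$ and $M\ge De^{-u}/(24\nu)$. By concavity of the logarithm, $R_k\ge b/(\nu M)$ in such a slot, whatever the other queues are.

*3. Delay.* Put $s=\nu M$, and let $I_k(t)$ indicate a favorable slot. Define $Z_k(0)=0$ and

$$Z_k(t+1)=(Z_k(t)-I_k(t))^++sA_k(t).$$

By induction, $Q_k(t)\le bZ_k(t)/s$. The choice of $M$ gives $q_k\ge3s/D\ge3s\rho$. So $Z_k$ has negative drift and light-tailed increments. It has a stationary law with all moments finite, and this law stochastically dominates $Z_k(t)$.

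Equating first and second moments across one step in stationarity gives

$$\Pr[Z_k>0]=\frac{s\rho}{q_k},\qquad2(q_k-s\rho)\,\mathbb EZ_k=\mathbb E\big(sA_k-I_k\mathbf 1\{Z_k>0\}\big)^2\le3s^2\rho .$$

Therefore, for all $t$,

$$\frac{\mathbb EQ_k(t)}\lambda\le\frac{3s}{q_k}\le D,\qquad\Pr[Q_k(t)>0]\le4\nu M\rho\,e^u.\tag{14}$$

The same comparison works from any initial queue state. The countable chain $(Z_k)_k$ has bounded moments and can reach zero from every state. Hence zero is positive recurrent and is reached almost surely, and $\mathbf Q=\mathbf 0$ at these times. This proves the unichain and moment assertions.

*4. Fronthaul.* We have $\max\{\varepsilon,\max_{k\in\mathcal A}w_{kl}\}\le\varepsilon+\sum_{k\in\mathcal A}w_{kl}\mathbf 1\{w_{kl}>\varepsilon\}$. Thus

$$M\sum_lC_l\le\mu\varepsilon K+\sum_{k\in\mathcal A}(1+\mu W_k).$$

In each slot, $Q_k$, $H_{kk}$ and $W_k$ are independent. By (13) and (14),

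$$\overline F\lesssim\frac{\mu\varepsilon}{M\rho}+1+\frac{\delta\Psi_*}u .$$

If $\varepsilon>0$, then $1/(M\rho)\le24\nu r^2$ and $\varepsilon r^2\le\sqrt{\delta\Psi_*}$. The first term is therefore also $\lesssim\delta\Psi_*/u$. ∎

## Appendix H: Proofs of Theorem 1 and Corollary 1

*Theorem 1.* The lower bound is Theorem 2. For the upper bound with $D\le1/\rho$, apply Theorem 3 with the best of the following thresholds.

- The choice $u=\frac12\ln D$ gives $\overline F\lesssim1+\delta\Psi(K_c)/\ln D$. This settles $\alpha>4$ and gives the second term of each minimum in $\Xi$.
- For $\alpha<4$, the choice $u=1$ gives $\overline F\lesssim1+\delta m^\sigma$.
- For $\alpha=4$, take $u=\min\{1+\ln m,\frac12\ln D\}$. Then $\Psi(e^um)/u\le4(1+\ln m)^2/u\lesssim1+\ln m+\ln^2m/\ln D$.

For $D>1/\rho$, we have $F(D)\le F(1/\rho)\lesssim1$. ∎

*Corollary 1.* Every arrival is counted in the next slot, so $\overline D\ge1$ always. Theorem 3 with $D=D_0$ then gives $\theta^*(0)\asymp1$. Since $F$ is nonincreasing and at least one,

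$$\theta^*(\delta)\asymp\inf_{D\ge D_0}\big(D+F(D)\big).$$

This infimum is bounded over a family exactly when $F(D)$ is bounded over the family for some fixed $D$. For fixed $D$, the quantities $1+\delta\,\Xi$ and $1+G$ agree up to factors depending only on $D$ and $\alpha$. This proves part 1.

In part 2, $K_c^\sigma/\ln D\gtrsim(\rho D)^{-\sigma}$, so $F(D)\asymp1+GD^{-\sigma}$ with $G=\delta\rho^{-\sigma}$. Minimizing over $D$ gives $\theta^*(\delta)\asymp1+G^{1/(1+\sigma)}$, which is the stated expression.

A policy with cost at most $2\theta^*(\delta)$ has $\overline D,\overline F\lesssim1+G^{1/(1+\sigma)}$. It also has $\overline F\ge F(\max\{\overline D,D_0\})\gtrsim G\,\overline D^{-\sigma}$. For $G\ge1$ these inequalities force $\overline D\gtrsim G^{1/(1+\sigma)}$, and for $G<1$ the bound $\overline D\ge1$ suffices. ∎
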